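# When Does Redundancy Determine Capacity in Multi-Task Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity–redundancy (CR) inequalities bound what a multi-task model can predict in terms of the capacities of its modules and the total correlation of its labels. We determine how far these necessary conditions are from being sufficient, for arbitrary finite distributions. The answer is governed by the pattern of sharing.

For hierarchies of depth $d$, every allocation of capacities and excess losses that satisfies the CR inequalities becomes achievable after scaling by $1/p_d\sim d/2$. Here $p_d$ is the probability that a critical Poisson branching process survives $d$ generations. This factor is optimal at every depth, even among all criteria computed from the joint entropies of the labels, and we find the whole trade-off between scaling capacity and scaling loss. For each individual hierarchy, the gap between the CR inequalities and achievability equals its Strahler number up to absolute constants, so it is $O(\log T)$ for $T$ tasks. When modules may overlap, the worst gap is $T^{1/2+o(1)}$, and it occurs between task families whose joint entropies are identical.

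## 1 Introduction

Multi-task learning saves resources by letting several tasks read the same features (Caruana, 1997). A model may have one trunk, a trunk with branches for groups of tasks, or a pool of low-rank adapters (Hu et al., 2022) from which each task uses a few. Choosing among these designs raises a feasibility question. Given which tasks read which modules, and how much each module can hold, can all tasks reach their target losses?

Khan (2026) approaches this question through redundancy. A representation $Z$ with $I(X;Z)\le C$ satisfies
$$\sum_{t\in S}I(Z;Y^{(t)})\le C+\mathrm{TC}(Y^S)$$
for every set $S$ of tasks, where TC is total correlation. That paper extends the inequality to private and clustered modules and uses it to guide the allocation of capacity. The inequalities can rule an allocation out. They do not say whether an allocation that passes them works, or whether finer measures such as O-information would give a better test.

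This paper answers both questions. We attach a system of CR inequalities to every architecture, and ask by what factor a solution must be scaled to become achievable. Our contributions are:

1. The exact worst-case answer for hierarchies of each depth, with a proof that no criterion based on joint entropies improves it (Theorems 4.1 and 4.2).
2. The answer for every individual hierarchy, up to absolute constants (Theorem 4.3).
3. The worst-case answer for arbitrary architectures, up to one logarithm (Theorem 5.1).
4. A counterpart for integer adapter ranks (Proposition 6.1).

## 2 Related Work

**Multi-task information bottleneck.** Khan (2026) gives converse bounds and discusses tightness in a linear–Gaussian model. Stiles and Wornell (2026) solve the Gaussian problem with one shared representation. We allow arbitrary finite distributions and any number of modules.

**Common information and cut-set bounds.** With deterministic labels, shared–private learning corresponds to the network of Gray and Wyner (1974), and the CR inequalities are its cut-set bounds. The rate region for many decoders is an optimization over an auxiliary variable (Xu et al., 2013). Cut-set bounds are known not to be exact (Gohari et al., 2011; Salimi et al., 2013), though they are within a constant factor for coded caching of independent files (Maddah-Ali and Niesen, 2014).

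Closest to our question are Chernov et al. (2002) and Matveev and Romashchenko (2026). They study how much the attainable region varies among *pairs* with given complexities or entropies. We measure this variation for many variables and general architectures. We know of no earlier sharp factors in that setting.

**Techniques.** Conditioning on a few observed variables is the idea behind pinning and correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012). Comparisons between compression and the information in repeated observations appear in Haussler and Opper (1997) and Jeon and Van Roy (2022).

At depth one, our upper bound is the familiar $1-1/e$ calculation of continuous greedy (Vondrák, 2008). Its iteration is modelled on recursive greedy (Chekuri and Pál, 2005). Our hard hierarchical instances adapt the random subtrees that Halperin et al. (2007) used for group Steiner trees, and our counting argument follows Miltersen (1993). The main additional step in both lower bounds is to build an easy instance with exactly the same entropies as the hard one.

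## 3 Capacity–Redundancy Region

The input $X$ and labels $Y^{(1)},\dots,Y^{(T)}$ take finitely many values. We call their joint law a *task family*. Logarithms are in base 2. All proofs are in the supplement.

**Architectures.** An architecture $\mathcal A$ is a finite list of modules $v$, each with a nonempty set $A_v\subseteq[T]$ of readers, in order of nonincreasing $|A_v|$. Write $u\prec v$, and call $u$ an ancestor of $v$, if $u$ comes earlier and $A_u\supseteq A_v$. Let $N(S)$ be the set of modules read by at least one task in $S$.

The architecture is a *hierarchy* if any two reader sets are nested or disjoint. It then forms a forest whose internal nodes are modules and whose leaves are tasks. We set $A_t=\{t\}$ for a leaf. The *depth* is $\max_t|N(t)|$.

**Encoders.** An encoder has a finite public seed $Q$, independent of the data. It draws each finite-valued $Z_v$ from $(X,Q,Z_{\prec v})$ using fresh randomness. It achieves $(C,D)$ if, for all $v$ and $t$,
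$$I(X;Z_v\mid Z_{\prec v},Q)\le C_v,\qquad I(X;Y^{(t)}\mid Z_{N(t)},Q)\le D_t.$$
The first condition extends the incremental budget of Khan (2026). The second bounds the excess Bayes log-loss of task $t$. Let $\mathcal R$ be the closure of the set of achieved pairs, and call its points *achievable*.

**CR inequalities.** For $n\in\mathbb N^T$, let $Y^n$ consist of $n_t$ *replicas* of each label $t$, drawn independently given $X$. Put $f(n)=I(X;Y^n)$. The *CR region* $\mathcal K$ consists of the nonnegative pairs $(C,D)$ with
$$f(n)\le\sum_{v\in N(\operatorname{supp}n)}C_v+\sum_t n_tD_t\qquad\text{for all }n\in\mathbb N^T.\tag{1}$$
Equivalently,
$$\sum_t n_t\big(I(X;Y^{(t)})-D_t\big)\le\sum_{v\in N(\operatorname{supp}n)}C_v+\mathrm{TC}(Y^n).$$
For one module, conditionally independent labels and $n\in\{0,1\}^T$, this is the subset CR inequality. If the labels are functions of $X$, then $f(n)=H(Y^{\operatorname{supp}n})$ and only $n\in\{0,1\}^T$ matters.

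**Lemma 3.1 (Converse).** *For every architecture and task family, $\mathcal R\subseteq\mathcal K$.*

**Definition 3.2.** The *CR gap* $\gamma(\mathcal A)$ is the infimum of all $\gamma$ such that $\gamma\mathcal K\subseteq\mathcal R$ for every task family.

Two families are *twins* if their labels are functions of their inputs and they have the same $H(Y^S)$ for every $S$. They are *$\gamma$-separated* if some $(C,D)$ is achievable for one while $(\gamma C,\gamma D)$ is not achievable for the other.

Twins have the same CR region, so $\gamma$-separated twins imply $\gamma(\mathcal A)\ge\gamma$. They impose the same limit on every other test computed from joint entropies.

## 4 Hierarchical Sharing and Impossibility Results

Let $g(x)=1-e^{-x}$ and let $g_d$ be its $d$-fold iterate. Then $p_d=g_d(1)$ is the probability that a branching process with Poisson(1) offspring survives $d$ generations. Fix $d\ge1$ and $\alpha,\beta>0$.

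**Theorem 4.1 (Achievability).** *Suppose $\alpha\,g_d(\beta/\alpha)\ge1$. For every hierarchy of depth at most $d$ and every task family,*
$$(C,D)\in\mathcal K\quad\Longrightarrow\quad(\alpha C,\beta D)\in\mathcal R.$$

The guarantee holds for every module and every task at once. It is obtained by time-sharing among encoders whose modules store only replicas of labels.

**Theorem 4.2 (Impossibility).** *Suppose $\alpha\,g_d(\beta/\alpha)<1$. There are a hierarchy of depth $d$, two twins, and a pair $(C,D)$ achievable for the first twin such that $(\alpha C,\beta D)$ is not achievable for the second.*

**The exact gap at each depth.** Taking $\alpha=\beta$ gives
$$\sup_{\text{hierarchies of depth }d}\gamma(\mathcal A)=\frac1{p_d}.$$
The first three values are approximately $1.582$, $2.134$ and $2.673$. Since $1/g(x)=\frac12+\frac12\coth\frac x2$,
$$\frac1x+\frac12\le\frac1{g(x)}\le\frac1x+\frac12+\frac x{12}.\tag{2}$$
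Hence $1/p_d=d/2+O(\log d)$, and also $1/p_d\le d+1$.

**Nearly exact losses.** Fix $d$ and allow losses to grow by a factor $1+\varepsilon$. By (2), the best capacity factor is asymptotic to $d/(2\varepsilon)$ as $\varepsilon\to0$. No finite factor works for $\varepsilon=0$.

**Private modules.** With deterministic labels, private capacity and loss are interchangeable, because a private module can reveal its label with any chosen probability. The private level therefore does not count toward depth. The sharp factor is $e/(e-1)$ for shared–private models and $1/p_2$ for global–cluster–private models.

**Would finer measures help?** Dual total correlation, interaction information and O-information (Rosas et al., 2019) are functions of joint entropies. Even when evaluated on all subsets of tasks, they cannot improve these worst-case factors. Theorem 4.2 does not cover measures that use more of the distribution, such as partial information decompositions.

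### 4.1 The gap of a given hierarchy

A deep hierarchy can have a small gap if it branches little. The *Strahler number* of a task is 0. That of a module is the largest value among its children, plus one if this value occurs at least twice. Let $\sigma(\mathcal A)$ be the largest value in the forest.

**Theorem 4.3.** *Every hierarchy satisfies*
$$\frac{\sigma(\mathcal A)+1}{38}\le\gamma(\mathcal A)\le4\big(\sigma(\mathcal A)+2\big).$$

We always have $\sigma\le\log T$, with equality for a complete binary tree. The largest gap among hierarchies on $T$ tasks is therefore $\Theta(\log T)$. A single trunk from which tasks exit at different layers has $\sigma\le1$, so its gap is bounded at any depth.

## 5 Extension to Overlapping Modules

Routing each task to a few experts produces reader sets that cross. So does combining a language adapter with a task adapter (Pfeiffer et al., 2020).

**Theorem 5.1.**

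1. *Every architecture on $T\ge2$ tasks has $\gamma(\mathcal A)=O(\sqrt T\log T)$.*
2. *For all large $T$, some architecture in which each task reads $O(\log T)$ modules has $\Omega(\sqrt T)$-separated twins.*
3. *Let $T=j^4$ be large. Arrange the tasks in a square grid, with one module per row and one per column. This architecture has $\Omega(T^{1/4})$-separated twins.*

Two nested clusterings thus have gap below $2.14$, while two crossing clusterings can have a polynomial gap.

## 6 Low-Rank Adapters

In a linear model of adaptation, task $t$ needs a subspace $U_t\subseteq\mathbb R^p$ of features. Module $v$ supplies a subspace $W_v$, whose dimension is its rank. Task $t$ is *served* if $U_t\subseteq\sum_{v\in N(t)}W_v$. Serving all tasks with ranks $r_v$ requires
$$\dim\sum_{t\in S}U_t\le\sum_{v\in N(S)}r_v\qquad\text{for all }S.\tag{3}$$

**Proposition 6.1.** *In a hierarchy of depth $d$, condition (3) implies that all tasks can be served with ranks at most $d\,r_v$. The factor $d$ cannot be replaced by anything smaller than $(d+1)/2$.*

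## 7 Conclusion

Redundancy determines the capacity that a hierarchy needs up to a factor controlled by its branching, and we have found the worst case exactly at every depth. With overlapping modules, even the full list of joint entropies can leave the required capacity uncertain by a factor of order $\sqrt T$.

These are statements about distributions. We make no claims about estimation or training. The logarithm in Theorem 5.1 remains open, and the lower bounds in that theorem concern encoders that process one input at a time.

# Supplementary Material

## S1 Notation and preliminaries

Write $f(n\mid m)=f(n+m)-f(m)$, and let $e_t$ be the $t$-th unit vector. For separate sets of replicas,
$$f(n\mid m)=H(Y^n\mid Y^m)-H(Y^n\mid X).$$
So $f(n\mid m)$ is nonnegative and nonincreasing in $m$, and hence subadditive in $n$. It is at most $H(X)$.

A *replica encoder* sets $Z_v=Y^{n_v}$, using fresh replicas in each module. Module $v$ then uses capacity $f(n_v\mid\sum_{u\prec v}n_u)$, and task $t$ has loss $f(e_t\mid\sum_{v\in N(t)}n_v)$.

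Given positive *prices* $w$ on modules and tasks, the *cost* of $(C,D)$ is
$$w\cdot C+w\cdot D=\sum_vw_vC_v+\sum_tw_tD_t.$$
Let $P(w)$ be the infimum of the cost over $\mathcal R$. This region is closed, upward closed and, by time-sharing, convex. Separation gives, for nonnegative $(C,D)$,
$$(C,D)\in\mathcal R\iff P(w)\le w\cdot C+w\cdot D\ \text{ for all }w>0.\tag{4}$$
Indeed, a strictly separating vector must be nonnegative, and it still separates after a small positive perturbation.

**Proof of Lemma 3.1.** Let $J=N(\operatorname{supp}n)$, and draw the replicas independently of the encoder given $X$. Then
$$f(n)\le I(X;Z_J\mid Q)+I(X;Y^n\mid Z_J,Q).$$
Expand the first term by the chain rule in list order. Since $J$ contains all ancestors of its members, the term for $v$ is at most
$$H(Z_v\mid Z_{\prec v},Q)-H(Z_v\mid X,Z_{\prec v},Q)\le C_v.$$
The second term equals $H(Y^n\mid Z_J,Q)-\sum_tn_tH(Y^{(t)}\mid X)$. By subadditivity of entropy, this is at most $\sum_tn_tD_t$. Finally, $\mathcal K$ is closed. ∎

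## S2 Proof of Theorem 4.1

**Proposition S1.** *Consider a hierarchy of depth at most $d$. Let $(C,D)\in\mathcal K$, $w>0$ and $s>0$. The infimum of the cost over replica encoders is at most*
$$\frac{w\cdot C+s\,w\cdot D}{g_d(s)}.$$

By (4), this gives $(C,sD)/g_d(s)\in\mathcal R$. Taking $s=\beta/\alpha$ proves the theorem.

**Proof.** Let $P_u(m)$ be the optimal cost in the subtree of $u$ when its ancestors hold replicas $m$:
$$P_t(m)=w_tf(e_t\mid m),\qquad P_v(m)=\inf_n\Big\{w_vf(n\mid m)+\sum_{c\text{ child of }v}P_c(m+n)\Big\}.\tag{5}$$
Tasks have height 0. For each node $u$ of height at most $j$ and each $m$, we construct a measure $\mu_{u,m}$ on $\mathbb N^{A_u}$. Its total mass is $w_u$ for a module and $sw_u$ for a task. It satisfies:

- (a) $\mu_{u,m}\{n:\operatorname{supp}n\cap A_{v'}\ne\emptyset\}\le w_{v'}$ for every module $v'$ in the subtree;
- (b) $\int n_t\,d\mu_{u,m}\le sw_t$ for every $t\in A_u$;
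- (c) $\int f(n\mid m)\,d\mu_{u,m}\ge g_j(s)P_u(m)$.

Since $g_j(s)$ decreases in $j$, it suffices to prove (c) when $j$ is the exact height. For a task $t$, put mass $sw_t$ on $e_t$.

For a module $v$ of height $j$, run a continuous-time Markov chain $n(\tau)$ from $n(0)=0$. It jumps from $n$ to $n+a$ at rate $w_v^{-1}\sum_c\mu_{c,m+n}(a)$, where $c$ ranges over the children of $v$. The total jump rate is bounded. Define $\mu_{v,m}$ to be $w_v$ times the law of $n(1)$.

Different children have disjoint reader sets. So, for $v'$ strictly below $v$, jumps that meet $A_{v'}$ occur at rate at most $w_{v'}/w_v$. Likewise, coordinate $t$ has drift at most $sw_t/w_v$. This proves (a) and (b), the case $v'=v$ being immediate.

For (c), put $h(\tau)=\mathbb Ef(n(\tau)\mid m)$ and $q=g_{j-1}(s)$. The forward equation, the induction hypothesis and (5) give
$$
\begin{aligned}
h'(\tau)&=\frac1{w_v}\,\mathbb E\sum_c\int f\big(a\mid m+n(\tau)\big)\,d\mu_{c,m+n(\tau)}(a)\\
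&\ge\frac q{w_v}\,\mathbb E\sum_cP_c\big(m+n(\tau)\big)\ \ge\ q\Big(\frac{P_v(m)}{w_v}-h(\tau)\Big).
\end{aligned}
$$
As $h(0)=0$, we obtain $w_vh(1)\ge(1-e^{-q})P_v(m)$, which is (c).

Now integrate (1) against $\mu_{u,0}$ and sum over the roots $u$. Properties (a)–(c) yield
$$g_d(s)\sum_uP_u(0)\le w\cdot C+s\,w\cdot D.\qquad∎$$

## S3 Proof of Theorem 4.2

### S3.1 A lower bound for all encoders

Let $\Omega$ be a finite set with the uniform law, and let $G(\omega)\subseteq[T]$. The associated *coverage family* has input $X=(X_\omega)_{\omega\in\Omega}$ with i.i.d. coordinates, and labels $Y^{(t)}=(X_\omega:t\in G(\omega))$. Thus
$$H(Y^S)=H(X)\Pr[G(\omega)\cap S\ne\emptyset].$$

**Lemma S2.** *In a hierarchy, suppose each $G(\omega)$ carries a measure $\pi_\omega$ with $\pi_\omega(A_u)\le w_u$ for every node $u$. Then the coverage family satisfies*
$$P(w)\ge H(X)\,\mathbb E_\omega\pi_\omega([T]).$$

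**Proof.** Order $\Omega$ and take an encoder achieving $(C,D)$. Set
$$c_v^\omega=I(X_\omega;Z_v\mid Z_{\prec v},Q,X_{<\omega}),\qquad \delta_t^\omega=\mathbf 1_{t\in G(\omega)}\,H(X_\omega\mid Z_{N(t)},Q,X_{<\omega}).$$
The chain rule gives $\sum_\omega c_v^\omega\le C_v$. Since conditioning reduces entropy, it also gives $\sum_\omega\delta_t^\omega\le D_t$.

The modules in $N(t)$ form a chain. Hence, for $t\in G(\omega)$,
$$\sum_{v\in N(t)}c_v^\omega+\delta_t^\omega=H(X_\omega).$$
Integrating over $t$ against $\pi_\omega$ gives
$$\sum_vw_vc_v^\omega+\sum_tw_t\delta_t^\omega\ge\pi_\omega([T])H(X_\omega).$$
Sum over $\omega$. ∎

### S3.2 The hard twin

Let $s=\beta/\alpha$, and take integers $k\ge\max(s,2)$ and $B\ge2$. Use the complete $B$-ary tree with modules on levels $0,\dots,d-1$ and tasks on level $d$. Give every node on level $j$ the price $k^{-j}$.

Start one particle at the root. A particle at a module has $k$ offspring, each of which moves to an independent uniform child of that module. Let $\omega$ record all the choices, and let $G(\omega)$ be the set of tasks reached. The hard twin is this coverage family.

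Let $\phi_u(S)$ be the probability that the process started from one particle at $u$ reaches $S$. Then
$$\phi_t(S)=\mathbf 1_{t\in S},\qquad\phi_v(S)=\psi\Big(\frac1B\sum_c\phi_c(S)\Big),\qquad\psi(x)=1-(1-x)^k.\tag{6}$$

Call a last-generation particle *good* if neither it nor any of its ancestors occupies the same node as one of its own siblings. Each is good with probability at least $1-dk/B$. Let $\pi_\omega$ put mass $k^{-d}$ on the position of every good particle.

All good particles below a level-$j$ node descend from one particle of generation $j$. Otherwise two of their lines would separate at siblings occupying the same node. There are therefore at most $k^{d-j}$ of them, and Lemma S2 gives
$$P^{\rm hard}(w)\ge(1-dk/B)\,H(X).\tag{7}$$

### S3.3 The easy twin

We use uniform inputs over a large finite field $\mathbb F$, with linear labels and linear encoders. In units of $\log|\mathbb F|$, entropies are ranks. Define $q_0=s$ and $q_j=\psi(q_{j-1}/k)$.

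**Lemma S3.** *There are positive integers $K_0,\dots,K_d$ such that the following holds over every sufficiently large $\mathbb F$. Each node $u$ of height $j$ has a linear family on $A_u$ with input space $\mathbb F^{K_j}$ and rank function $K_j\phi_u$. This family has a linear encoder on the subtree of $u$ with*
$$w\cdot C+s\,w\cdot D\le K_jw_uq_j.$$

**Proof.** For a task, let the label be one input symbol and encode nothing.

For a module $v$ of height $j$, take the families of its children with independent inputs. The combined input has dimension $J=BK_{j-1}$, and the rank function is $\rho(S)=K_{j-1}\sum_c\phi_c(S)$.

For $1\le l\le J$, restrict the input to an $l$-dimensional subspace on which the rank function becomes $\min(\rho,l)$. Such a subspace exists. For each $S$, it suffices that one minor does not vanish, and this minor is a nonzero polynomial in the entries of a $J\times l$ basis matrix. The product of these polynomials has degree bounded independently of $\mathbb F$, so it is nonzero somewhere when $\mathbb F$ is large.

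The restricted family has two encoders:

- Store its whole input in $v$, at cost $w_vl$.
- Leave $v$ empty and restrict the children's encoders. Restriction does not increase conditional ranks, so the cost is at most $w_vJq_{j-1}/k$.

Use the cheaper one.

Let $\bar\psi$ be the piecewise linear interpolant of $\psi$ at the multiples of $1/J$. Since $\psi$ is concave and increasing with $\psi(0)=0$, there are rationals $a_l\ge0$ such that
$$\bar\psi(x)=\sum_{l=1}^Ja_l\min(Jx,l)\le\psi(x)\qquad(0\le x\le1).$$
Choose $K_j$ so that all $K_ja_l$ are integers. Take $K_ja_l$ independent copies of the $l$-th restricted family, for every $l$, and concatenate the labels task by task.

The input has dimension $K_j\bar\psi(1)=K_j$. By (6), the rank function is $K_j\psi(\rho/J)=K_j\phi_v$. The cost is at most $K_jw_v\bar\psi(q_{j-1}/k)\le K_jw_vq_j$. ∎

### S3.4 Comparison

Let the easy twin consist of $|\Omega|$ independent copies of the family at the root. In the hard twin, take each $X_\omega$ uniform on $\mathbb F^{K_d}$. Both have the same $H(X)$, and both have $H(Y^S)=H(X)\phi_{\rm root}(S)$.

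The easy twin achieves a pair $(C,D)$ with
$$w\cdot(\alpha C)+w\cdot(\beta D)\le\alpha q_dH(X).$$
As $k\to\infty$, we have $q_d\to g_d(s)$. Choose $k$ so that $\alpha q_d<1$, and then $B$ so that $\alpha q_d<1-dk/B$. By (7), the pair $(\alpha C,\beta D)$ is not achievable for the hard twin. ∎

## S4 Proof of Theorem 4.3

### S4.1 Upper bound

Fix $(C,D)\in\mathcal K$ and $w>0$. A module has at most one child with the same Strahler number. Joining modules to such child modules partitions them into downward paths. Each task reads from at most $\sigma+1$ paths, and it reads an initial segment of each.

**A shallower hierarchy.** On a path $v_1,v_2,\dots$, put $b_i=C_{v_1}+\dots+C_{v_i}$. For each $j\in\mathbb Z$, consider the tasks that read a total capacity in $[2^j,2^{j+1})$ on this path. If there are any, give them one *virtual module* of capacity $2^{j+1}$.

Virtual modules from the same path have disjoint readers. All tasks of a lower path read the same segment of any path above it. So the virtual modules form a hierarchy of depth at most $\sigma+1$, where we list higher paths first in case of ties.

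On each path, any set of tasks reads at least as much virtual capacity as real capacity. Thus (1) holds in the virtual hierarchy.

**Virtual prices.** For virtual module $j$ on a path, let $i_j$ be the first index with $b_{i_j}\ge2^j$. All its readers read $v_1,\dots,v_{i_j}$. Call the cheapest of these modules its *host*, and let $w'_j$ be the host's price.

Put $b_0=0$ and consider the step function equal to $w_{v_i}$ on $(b_{i-1},b_i]$. It is at least $w'_j$ on $(2^{j-1},2^j]$. These intervals are disjoint, so
$$\sum_jw'_j2^{j+1}\le4\sum_iw_{v_i}C_{v_i}.$$
By Proposition S1, the infimum of the cost over virtual replica encoders is at most $4(w\cdot C+w\cdot D)/p_{\sigma+1}$.

**Transfer.** Put the replicas of each virtual module in its host. The hosts of its virtual ancestors are real ancestors of its host, and every task still sees all its replicas. Since $f(n\mid m)$ is subadditive in $n$ and nonincreasing in $m$, the cost does not increase. By (4),
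$$\gamma(\mathcal A)\le4/p_{\sigma+1}\le4(\sigma+2).$$

### S4.2 Lower bound

By induction on $\sigma$, the forest contains a subdivision of a complete binary tree of height $\sigma$ whose leaves are tasks. Keeping alternate levels of a subtree gives a complete 4-ary tree of height $d=\lfloor\sigma/2\rfloor$. Give all other tasks constant labels. Give all other nodes budget 0 and price 1. From now on, levels and distances refer to the 4-ary tree.

Start a particle at the root. Each particle at a module sends one offspring to each member of a uniformly random pair of *distinct* children. Take the resulting coverage family, with price $2^{-j}$ on level $j$. Lemma S2, applied to the uniform probability measure on $G(\omega)$, gives $P(w)\ge H(X)$.

Fix $S$ and define $\phi_u=\phi_u(S)$ as the probability of reaching $S$ from $u$. With $\Sigma=\sum_c\phi_c$,
$$\phi_v=\frac\Sigma2-\frac16\sum_{c<c'}\phi_c\phi_{c'}.$$
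Let $F(x)=x+x^2/6$. Since $\Sigma\ge2\phi_v$,
$$\frac12\sum_cF(\phi_c)=\phi_v+\frac{\Sigma^2}{12}\ge F(\phi_v)+\frac{\phi_v^2}6.\tag{8}$$

Let $M_u$ be the sum of $2^{-\operatorname{dist}(u,u')}$ over the nodes $u'$ at or below $u$ whose subtrees meet $S$. We claim that a node of height $h$ satisfies
$$(h+1)^2F(\phi_u)\le19M_u.$$
This is clear for leaves and for subtrees that miss $S$. Otherwise, induction and (8) give
$$19M_v=19+\tfrac12\sum_c19M_c\ge19+h^2F(\phi_v)+\tfrac16h^2\phi_v^2.$$
With $y=h\phi_v$, we have $(2h+1)F(\phi_v)\le7y/2\le19+y^2/6$. This proves the claim.

Give each level-$j$ node the budget $19H(X)2^{-j}/(d+1)^2$, as a capacity or as a loss. The claim at the root shows that these budgets satisfy (1). Each level has $4^j$ nodes, so their total cost is $19H(X)/(d+1)$. Hence
$$\gamma(\mathcal A)\ge\frac{d+1}{19}\ge\frac{\sigma+1}{38}.\qquad∎$$

## S5 Proof of Theorem 5.1

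### S5.1 Upper bound

Fix $(C,D)\in\mathcal K$ and $w>0$, and let $L=w\cdot C+w\cdot D$. If $L=0$, then $f=0$ and there is nothing to prove. Otherwise set $\Lambda=\max(1,\sqrt T/\log T)$ and
$$\lambda_t=\min\Big(w_t,\min_{v\in N(t)}w_v\Big),\qquad r_t=\lfloor w_t/\lambda_t\rfloor,\qquad a_t=f(r_te_t).$$
Then $w_t/2\le\lambda_tr_t\le w_t$.

Order the tasks so that $\lambda_1\ge\dots\ge\lambda_T$, and set $\lambda_{T+1}=0$. Put $m_t=\sum_{i\le t}r_ie_i$ and $k_t=f(m_t)$. Apply (1) to $m_t$, multiply by $\lambda_t-\lambda_{t+1}$, and sum. The coefficient of $C_v$ is at most $w_v$ and that of $D_t$ is at most $w_t$. Therefore
$$\sum_t\lambda_t(k_t-k_{t-1})\le L,\qquad\text{and so}\qquad\lambda_tk_t\le L.\tag{9}$$
Call $t$ *light* if $\lambda_ta_t\le\max(L/\Lambda,2w_tD_t)$, and *heavy* otherwise.

**Light tasks.** If $\lambda_t=w_t$, store nothing for $t$. Its loss costs at most $\lambda_ta_t$. Otherwise store $r_t$ replicas in its cheapest module. Capacity and loss together cost at most $\lambda_ta_t+w_ta_t/r_t\le3\lambda_ta_t$. All light tasks cost at most $3TL/\Lambda+6L$.

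**Heavy tasks.** We will let each heavy task $t$ read at least the replicas $m_t$. Its loss is then at most $(k_t-k_{t-1})/r_t$. By (9), these losses cost at most $2L$ in total.

Assign a heavy task to class $j\in\mathbb Z$ if $2^{j-1}<k_t\le2^j$. Heaviness gives $r_tD_t<a_t/2$ and, with (9), $k_t<\Lambda a_t$. Hence (1) implies
$$\sum_{v\in N(t)}C_v\ge a_t/2>2^j/(4\Lambda).\tag{10}$$

Let *option* $(v,j)$ store in $v$ the longest prefix $m_t$ with $k_t\le2^j$. It costs at most $w_v2^j$ and covers all heavy tasks of class $j$ in $A_v$. Keep only the options with
$$L/\Lambda<w_v2^j\le8\Lambda L,$$
and give each the weight $8\Lambda C_v2^{-j}$.

These weights form a fractional cover of the heavy tasks. Indeed, by (10), the options $(v,j)$ with $v\in N(t)$ would have total weight above 2 if all were kept. None violates the lower limit, since $w_v2^j\ge\lambda_ta_t>L/\Lambda$. Those violating the upper limit have total weight at most $\sum_vw_vC_v/L\le1$.

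Each module has at most $2\log\Lambda+4$ kept options, so the fractional cover costs at most $8\Lambda L(2\log\Lambda+4)$. Weighted set cover on at most $T$ elements has an integral solution within a factor $1+\ln T$ of any fractional one (Chvátal, 1979).

By subadditivity, the combined encoder costs at most
$$L\big(3T/\Lambda+8+8\Lambda(2\log\Lambda+4)(1+\ln T)\big)=O(\sqrt T\log T)\,L.$$
Part 1 follows from (4).

### S5.2 Twins for overlapping modules

We use the conditional strong functional representation lemma (Li and El Gamal, 2018). For finite $(X,Z,U)$, one can realize $Z$ as a function of $(X,U,Q')$, where $Q'$ is independent of $(X,U)$ and
$$H(Z\mid U,Q')\le I+\log(I+1)+4,\qquad I=I(X;Z\mid U).$$

**Lemma S4.** *Let $r\ge1$ and $1\le k\le T$ be integers. Suppose there are at most $M$ modules, each task reads at most $\ell$, and $|N(S)|\ge r|S|$ whenever $|S|\le k$. If*
$$\gamma=\frac1{280}\min\Big(\frac{rk}\ell,\frac{rT}M\Big)\ge1,$$
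*then the architecture has $\gamma$-separated twins.*

**Proof.** Let $|\mathbb F|=2^\kappa$ with $\kappa\ge8$ large. Give each module a linear form $z_v$ on $\mathbb F^{rk}$. Let $L_t:\mathbb F^{rk}\to\mathbb F^r$ consist of $r$ linear combinations of the forms read by $t$.

We can make $(L_t)_{t\in S}$ invertible for every $S$ of size $k$. For one such $S$, Hall's theorem assigns disjoint sets of $r$ modules to its tasks. Taking these modules to be coordinate forms shows that the determinant is a nonzero polynomial in all the coefficients. Over a large field, these determinants can all be made nonzero together.

For arbitrary functions $\xi_t:\mathbb F^{rk}\to\mathbb F^r$, take $X=(a,b)$ uniform on $\mathbb F^{rk}\times\mathbb F^{rk}$ and
$$Y^{(t)}=\big(L_ta,\ L_tb+\xi_t(a)\big).$$
Any $k$ labels determine first $a$ and then $b$. They are therefore jointly uniform, and
$$H(Y^S)=2r\kappa\min(|S|,k)$$
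for every $\xi$. So all these families are twins. For $\xi=0$, the encoder $Z_v=(z_v(a),z_v(b))$ achieves $C_v=2\kappa$ and $D=0$.

Put $R=r\kappa$. There are $2^n$ choices of $\xi$, where $n=TR2^{kR}$. We show that any $\xi$ for which $(\gamma C,0)$ is achievable has a description of at most $5n/8$ bits.

*Conversion to strings.* Take an encoder whose capacities and losses exceed $(\gamma C,0)$ by at most $1/48$. Apply the representation lemma to each module, with $U=(Q,Z_{\prec v})$, and add the new variables to the seed. Then encode $Z_v$ by a prefix code, given the seed and $Z_{\prec v}$.

Each module now outputs a binary string determined by $X$ and the seed. Its expected length is at most
$$I+\log(I+1)+5\le2I+6\le5\gamma\kappa=:\eta.$$
Given the seed, the concatenation of the strings read by $t$ determines $Z_{N(t)}$. The maximum a posteriori prediction of $Y^{(t)}$ errs with probability at most the conditional entropy, hence at most $1/48$.

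Call $(t,a)$ *bad* if this prediction is wrong or the concatenation has more than $16\ell\eta$ bits. The expected fraction of bad pairs is at most $1/48+1/16=1/12$. By Markov's inequality, we can fix $b$ and the seed so that:

- at most a quarter of the pairs are bad; and
- the total length of the strings, averaged over $a$, is at most $3M\eta$.

*Description of $\xi$.* Record the following.

1. All strings for all $a$, using $2l+1$ bits for a string of length $l$. This takes at most $7M\eta2^{kR}\le n/8$ bits.
2. For each task, a table mapping every string of length at most $16\ell\eta$ to the predicted value of $\xi_t(a)$. Since $16\ell\eta+1\le kR-3$, the tables take at most $n/8$ bits.
3. One bit per pair to mark the bad ones. This takes at most $n/8$ bits.
4. The value $\xi_t(a)$ for every bad pair. This takes at most $n/4$ bits.

These data determine $\xi$. There are fewer than $2^n$ such descriptions, so $(\gamma C,0)$ is not achievable for some $\xi$. ∎

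**Part 2.** Let $k=\lfloor\sqrt T\rfloor$ and $r=\lceil\log T\rceil+2$. Take $2r$ groups of $8k$ modules. Each task picks an independent uniform module from each group, and unused modules are discarded.

Consider a set of $i\le k$ tasks. Each of their $2ri$ picks repeats an earlier one with conditional probability at most $1/8$. So they read fewer than $ri$ modules with probability at most $2^{2ri}8^{-ri}=2^{-ri}$.

Since $\sum_{i\ge1}T^i2^{-ri}\le1/3$, some choice satisfies Lemma S4 with $\ell=2r$ and $M=16rk$. It gives $\gamma\ge\sqrt T/4480$.

**Part 3.** First give every row and column $j$ modules. Any $i\le j^2$ cells meet at least $\sqrt i$ lines, so they read at least $j\sqrt i\ge i$ modules. Lemma S4 applies with $r=1$, $k=j^2$, $\ell=2j$ and $M=2j^3$. It gives $\gamma=j/560$.

Now merge the $j$ modules of each line and add their capacities. The easy twin still achieves zero loss. An encoder for the hard twin on the merged architecture would give one on the original architecture: let the seed place each line's content in one of its $j$ modules uniformly at random. The separation therefore persists. ∎

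## S6 Proof of Proposition 6.1

We choose the subspaces from the roots down. At a module $v$ on level $j\in\{0,\dots,d-1\}$, and for $S\subseteq A_v$, define:

- $\rho(S)$, the dimension of $\sum_{t\in S}U_t$ modulo the subspaces chosen at the ancestors of $v$;
- $b(S)$, the sum of $r_u$ over the modules $u\in N(S)$ strictly below $v$.

We maintain the invariant
$$(1-j/d)\rho(S)\le r_v+b(S).$$
At the roots it follows from (3).

Put $\theta=1-(j+1)/d$, and let $S^*$ be an inclusion-maximal maximizer of $\theta\rho-b$. Choose $W_v$ of dimension $\rho(S^*)$ so that it serves $S^*$ together with the ancestors' subspaces. Since $b(S^*)\le\theta\rho(S^*)$, the invariant gives $\dim W_v\le d\,r_v$.

For any $S\subseteq A_v$, optimality of $S^*$ gives
$$\theta\big(\rho(S\cup S^*)-\rho(S^*)\big)\le b(S\cup S^*)-b(S^*)\le b(S).$$
This is the invariant at the child modules. A task that reads no module below $v$ lies in $S^*$ by maximality. Hence every task is served.

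For the lower bound, the case $d=1$ is immediate. For $d\ge2$, carry out Section S3 at depth $d-1$ over $\mathbb R$, with $s=1$ and with dimension in place of entropy. Lemma S3 is unchanged. Lemma S2 uses only the chain rule and monotonicity under conditioning, both of which hold for dimensions.

Give each task a private adapter whose rank is its loss. The ranks achieved by the easy twin satisfy (3) for both twins. As $k$ and then $B$ grow, they show that no factor below $1/p_{d-1}$ suffices for the hard twin. By (2), $1/p_{d-1}\ge(d+1)/2$. ∎
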